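\documentclass{article}

\usepackage{natbib, amssymb, amsmath, amsthm, times}
\usepackage{thmtools, thm-restate}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=3.5cm]{geometry}
\usepackage[parfill]{parskip}

\theoremstyle{plain}
\newtheorem*{maintheorem}{Main Theorem}
\newtheorem*{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{query}{Query}

\title{Adaptive Cluster Thresholding for All-resolutions Inference:\\ A Short Proof Using Mergeable Tries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent All-resolutions Inference (ARI) attaches to every set of voxels a lower confidence bound for its true discovery proportion. \citet{Chen2022} showed that, for sparse adjacency graphs, linearithmic preprocessing suffices to list the maximal supra-threshold clusters whose bound reaches any requested level, in time proportional to the output. Their argument combines an algorithm for nested sets, optimal path covers of a forest, and two disjoint-set data structures. In this paper, we give a short, self-contained proof that needs none of these. The ARI bound is determined by a maximum prefix sum, which can be updated while clusters merge. For any graph with $m$ vertices and edge set $E$, and with unit-cost arithmetic, the preprocessing takes $O(|E|+m\log m)$ time and $O(m)$ working space. We also prove the three numbered theorems of Chen et al.\ by direct counting, and obtain their worst-case path cover cost $m\log_4 m+O(m)$ with an error of at most $m$.
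\end{abstract}

{\small\textbf{\textit{Keywords:}} true discovery proportion, cluster inference, mergeable tries, heavy paths}

\section{Introduction}

A significant cluster in a brain image need not consist mostly of active voxels. All-resolutions Inference (ARI), due to \citet{Rosenblatt2018}, therefore reports a lower confidence bound for the fraction that is active, the true discovery proportion (TDP). The bounds hold jointly for all sets of voxels, so a researcher may search for the largest clusters with a satisfactory bound. The main result of \citet{Chen2022} is that this search is cheap for supra-threshold clusters. On a graph with $m$ vertices and edge set $E$, they preprocess in $O(|E|a(m)+m\log m)$ time, where $a$ is the inverse Ackermann function. Each TDP threshold is then handled in time proportional to the output.

The difficulty is to calculate the bounds of up to $m$ clusters whose sizes may sum to $\Theta(m^2)$. Chen et al.\ cover the forest of clusters by paths and run an algorithm of \citet{Meijer2015} on every path. They prove three theorems on the way: Meijer's algorithm is correct, the best covers consist of heavy paths, and such a cover costs $m\log_4m+O(m)$ in the worst case. Their running time also depends on the disjoint-set results of \citet{Tarjan1975} and \citet{Gabow1985}.

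In this paper, we calculate the bounds during the sweep that finds the clusters. The proof has two ingredients. The first is a constant-time rule for combining two sets when one precedes the other in the order of the $p$-values. The second is the known procedure for merging binary tries, which reduces all unions of clusters to $O(m\log m)$ uses of that rule. The resulting preprocessing time is $O(|E|+m\log m)$, which implies the bound of Chen et al. Their three theorems are not needed for this, but they are of independent interest, and we give each a short proof as well. No proof in this paper relies on a cited result.

Section~\ref{sec:ARI} recalls ARI and discusses earlier work. Section~\ref{sec:alg} contains the main theorem and its entire proof. Section~\ref{sec:three} states the three theorems on chains and path covers, whose proofs are in the Appendix.

\section{All-resolutions Inference}\label{sec:ARI}

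\subsection{The confidence bound}

Write $[u]=\{1,\ldots,u\}$. The hypotheses are indexed by $V=[m]$, and after an initial sort their $p$-values satisfy $p_1\le\cdots\le p_m$. Ties are allowed. Fix $\alpha\in(0,1)$, and put
\[
h=\max\bigl\{i\in\{0,\ldots,m\}: ip_{m-i+j}>j\alpha\text{ for all }j\in[i]\bigr\},
\qquad
c(v)=\max\{1,\lceil hp_v/\alpha\rceil\}.
\]
For non-empty $S\subseteq V$ and positive integers $j$, define
\[
\delta(S,j)=|\{v\in S:c(v)\le j\}|-j+1,\qquad
d(S)=\max_{j\ge1}\delta(S,j),\qquad
q(S)=\frac{d(S)}{|S|}.
\]
The maximum may be restricted to $j\in[\ell]$ for any $\ell\ge|S|$, because the omitted terms are non-positive and the first term is non-negative. Under the Simes inequality, with probability at least $1-\alpha$, every non-empty $S$ has TDP at least $q(S)$ \citep{Goeman2019}. This is the reason for computing $q$, but it plays no part in the proofs.

The values $c(v)$ can be found in $O(m\log m)$ time by a binary search for $h$. Indeed, if the condition defining $h$ holds at $i\ge2$, then it holds at $i-1$, since $(i-1)(j+1)\ge ij$ for $j\in[i-1]$. From now on we use only that $c(1)\le\cdots\le c(m)$ are positive integers.

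\subsection{Current algorithms and related techniques}

A single value $d(S)$ can be computed in linear time \citep{Goeman2019}. \citet{Meijer2015} treats all members of an ascending chain together, and \citet{Durand2025} does so for other post hoc bounds. For the family of all supra-threshold clusters, the only earlier linearithmic analysis we know is that of \citet{Chen2022}. If constants are ignored, it can be shortened with the familiar fact that a root-to-leaf path has $O(\log m)$ light edges \citep{Sleator1983}. That version still requires the path cover, the chain algorithm and its correctness proof, and the Gabow--Tarjan data structure.

The tools we use instead are standard. Compressed tries go back to \citet{Morrison1968}. Their recursive merge is described by \citet{Okasaki1998}, and its logarithmic amortised cost is known from mergeable dictionaries \citep{Karczmarz2016}. Keeping sums and maximum prefix sums in the nodes is folklore, as is the name ``segment tree merging'' for the combined technique. The cluster forest is the one used by Chen et al., a form of the component tree of image analysis \citep{Najman2006}. We build it by relabelling the smaller set at each union, as in \citet{Aho1974}. Our contribution is to observe that the ARI bound fits this scheme.

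\section{A merging algorithm for adaptive thresholding}\label{sec:alg}

Let $G=(V,E)$ be an undirected graph, given by adjacency lists. A \emph{supra-threshold cluster} is the vertex set of a connected component of the subgraph induced by $\{v:p_v\le\theta\}$, for some $\theta$.

\begin{query}\label{query}
For a given $\gamma\in[0,1]$, list the inclusion-maximal members of the family of supra-threshold clusters $S$ with $q(S)\ge\gamma$.
\end{query}

As usual, arithmetic operations, rounding, comparisons and memory accesses have unit cost, and working space excludes the input.

\begin{maintheorem}
For every graph $G$ and all $p$-values, preprocessing in $O(|E|+m\log m)$ time and $O(m)$ working space yields $q(S)$ for all supra-threshold clusters $S$. Afterwards, each instance of Query~\ref{query} can be answered in $O(1+N)$ time, where $N$ is the total size of the clusters listed. The values of $\gamma$ need not be known in advance.
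\end{maintheorem}

For voxel graphs $|E|=O(m)$, so the preprocessing is linearithmic. We first rewrite $d$, then show how to maintain it under unions, and finally apply this to clusters and queries.

\subsection{Rewriting the bound as a maximum over prefixes}

For a non-empty set $S=\{v_1<\cdots<v_n\}$, let
\[
g(S)=\max_{i\in[n]}\bigl(i+1-c(v_i)\bigr).
\]
Then
\begin{equation}\label{eq:dg}
d(S)=\max\{0,g(S)\}.
\end{equation}
The inequality $\ge$ holds because $\delta(S,1)\ge0$ and $\delta(S,c(v_i))\ge i+1-c(v_i)$. For $\le$, suppose that exactly $i$ elements of $S$ have $c(v)\le j$. Then $\delta(S,j)=i+1-j$, which is at most $0$ if $i=0$ and at most $i+1-c(v_i)$ otherwise.

If $A$ and $B$ are non-empty and $\max A<\min B$, then passing to $A\cup B$ preserves the ranks in $A$ and raises those in $B$ by $|A|$. Hence
\begin{equation}\label{eq:join}
g(A\cup B)=\max\{g(A),\,|A|+g(B)\}.
\end{equation}

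\subsection{Maintaining the bound under unions}

To apply Equation~\eqref{eq:join} to interleaved sets, we cut them at common points. Call $V$ a \emph{cell}, and recursively divide every cell $I$ with $|I|\ge2$ into two cells: its lower half $I^-$, of size $\lceil|I|/2\rceil$, and its upper half $I^+$. Each vertex lies in at most $\lceil\log_2m\rceil$ cells that are not singletons.

We store a non-empty set $S$ as a binary tree, its \emph{trie}. The root holds $|S|$, $g(S)$, and the endpoints of the smallest cell containing $S$. If $|S|\ge2$, then $S$ meets both halves of that cell, and the root points to the tries of these two pieces. Thus the trie has $2|S|-1$ nodes, and its leaves are the elements of $S$. The empty set is a null pointer. For a cell $I$ with $|I|\ge2$, the following operations take constant time.
\begin{itemize}
\item $\textsc{Split}(S,I)$ turns a non-empty $S\subseteq I$ into $S\cap I^-$ and $S\cap I^+$. If the root holds the cell $I$, free the root and return its two subtrees. Otherwise the stored cell shows which half contains all of $S$, and the other piece is empty.
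\item $\textsc{Join}(A,B,I)$ turns $A\subseteq I^-$ and $B\subseteq I^+$ into $A\cup B$. If one set is empty, return the other. Otherwise place both under a new root with cell $I$, size $|A|+|B|$, and the value in Equation~\eqref{eq:join}.
\end{itemize}
Algorithm~\ref{alg:merge} unites any two disjoint subsets of a cell $I$. If both are non-empty then $|I|\ge2$, so it is well defined, and it is correct by induction on $|I|$.

\begin{algorithm}[ht]
\caption{Replace the tries of disjoint sets $A,B\subseteq I$ by the trie of $A\cup B$.}
\label{alg:merge}
\begin{algorithmic}[0]
\Function{Merge}{$A,B,I$}
  \State \textbf{if} $A$ or $B$ is empty \textbf{then return} the other
  \State $(A^-,A^+)\gets\textsc{Split}(A,I)$
  \State $(B^-,B^+)\gets\textsc{Split}(B,I)$
  \State \Return $\textsc{Join}\bigl(\textsc{Merge}(A^-,B^-,I^-),\ \textsc{Merge}(A^+,B^+,I^+),\ I\bigr)$
\EndFunction
\end{algorithmic}
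\end{algorithm}

\begin{lemma}
Start with the partition of $V$ into singletons, and repeatedly replace two parts $A,B$ by $\textsc{Merge}(A,B,V)$. Any such sequence takes $O(m\log m)$ time in total and $O(m)$ space.
\end{lemma}

\begin{proof}
A union of parts $A$ and $B$ makes at most one call at each cell $I$, with arguments $A\cap I$ and $B\cap I$. If this call gets past the first line, then both parts meet $I$, so the number of parts meeting $I$ drops by one. That number starts at $|I|$, never rises, and stays positive. Over the whole sequence there are therefore at most
\[
\sum_{\text{cells }I}(|I|-1)\le m\lceil\log_2m\rceil
\]
such calls. Each does constant work and makes two calls, which accounts for all remaining calls. At any moment the tries represent disjoint sets, so they have fewer than $2m$ nodes. The recursion depth is $O(\log m)$.
\end{proof}

\subsection{Finding all supra-threshold clusters and their bounds}

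Start with singleton parts. In rounds $v=1,\ldots,m$, go through the neighbours $u<v$ of $v$, and merge the parts of $u$ and $v$ whenever they differ. After round $v$, the parts within $[v]$ are the components of the subgraph induced by $[v]$. Let $S_v$ be the part that contains $v$ at that moment. We record $q(S_v)$, which Equation~\eqref{eq:dg} lets us read from the root of its trie.

To look up parts in constant time, let every vertex point to a record holding the trie and the largest element of its part. Before each union, traverse the trie of the smaller part and redirect its vertices to the record of the other part, which will serve for the union. The part of a redirected vertex at least doubles, so each vertex is redirected at most $\log_2m$ times. With the Lemma, the sweep takes $O(|E|+m\log m)$ time and $O(m)$ space.

A part absorbed by the part of $v$ in round $v$ equals $S_w$, where $w$ is its largest element. We make $w$ a child of $v$. This builds a forest in which the subtree rooted at $v$ has vertex set $S_v$. The parent of $v$ is the first vertex outside $S_v$ that is adjacent to $S_v$, and $v$ is a root if there is no such vertex.

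A supra-threshold cluster is a component of the subgraph induced by some $[u]$, so it equals $S_v$ for its largest vertex $v$. Conversely, $S_v$ is a supra-threshold cluster exactly when all its outside neighbours have $p$-values above $p_v$. The supra-threshold clusters are therefore the sets $S_v$ with $v$ in
\[
U=\{v\in V: v\text{ is a root, or its parent has a $p$-value greater than }p_v\}.
\]

\subsection{Answering queries}

Let $b(v)$ be the maximum of $q(S_u)$ over the proper ancestors $u$ of $v$ that lie in $U$, or $-\infty$ if there are none. One pass down the forest computes all these values. For $v\in U$, the cluster $S_v$ belongs to the answer to Query~\ref{query} exactly when
\[
b(v)<\gamma\le q(S_v).
\]
We end the preprocessing by sorting $U$ in descending order of $q(S_v)$.

Given $\gamma$, scan this list for as long as $q(S_v)\ge\gamma$, and output the subtree of $v$ whenever $b(v)<\gamma$. Every $v\in U$ with $q(S_v)\ge\gamma$ lies in an output cluster, since $S_v$ is contained in one. The scan thus inspects at most $N+1$ entries, and listing the subtrees takes $O(N)$ time. This proves the Main Theorem. \qed

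\section{Chains and path covers}\label{sec:three}

We now turn to Theorems 1--3 of \citet{Chen2022}, keeping their numbering. This section is independent of Section~\ref{sec:alg}.

\subsection{Calculating bounds along an ascending chain}

Let $v_1,\ldots,v_\ell$ be distinct vertices in any order, and put $V_i=\{v_1,\ldots,v_i\}$. Algorithm~\ref{alg:chain} is the procedure of \citet{Meijer2015}. It maintains a partition of $[\ell]$ into intervals, which we call \emph{blocks}.

\begin{algorithm}[ht]
\caption{Meijer's algorithm for the chain $V_1\subset\cdots\subset V_\ell$.}
\label{alg:chain}
\begin{algorithmic}[0]
\State Start with $d_0=0$ and the blocks $\{1\},\ldots,\{\ell\}$.
\For{$i=1,\ldots,\ell$}
  \State $d_i\gets d_{i-1}$
  \If{$c(v_i)$ lies in the first block}
    \State $d_i\gets d_i+1$
  \ElsIf{$c(v_i)\le\ell$}
    \State Unite the block containing $c(v_i)$ with the block immediately to its left.
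  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{restatable}{theorem}{thmchain}\label{thm:chain}
The values computed by Algorithm~\ref{alg:chain} satisfy $d_i=d(V_i)$ for all $i\in[\ell]$.
\end{restatable}

The original proof tracks every suffix maximum of $\delta(V_i,\cdot)$ by induction. We only exhibit one maximiser, the right end of the first block. This adapts the classical reasoning for scheduling unit jobs in the latest free slot \citep[Section 16.5 and Problem 16-4]{Cormen2009}, with $c(v)-1$ as the deadline of $v$.

\subsection{Choosing a path cover}

Let $\mathcal F$ be a rooted forest with edges directed from parent to child, and let $n_v$ be the number of vertices in the subtree rooted at $v$. A \emph{path cover} $\mathcal P$ is a set of non-empty directed paths whose union contains all vertices. Its cost is
\[
\sigma(\mathcal F,\mathcal P)=\sum_{P\in\mathcal P}n_{\operatorname{start}(P)},
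\]
where paths with a common starting vertex are each charged. This is the total length of the chains that Chen et al.\ pass to Algorithm~\ref{alg:chain}.

A cover is \emph{optimal} if it has the least possible cost, denoted by $\sigma(\mathcal F)$. It is \emph{minimal} if it has the fewest possible paths, \emph{vertex-disjoint} if each vertex lies on just one path, and \emph{heavy} if every step of every path goes to a child whose subtree is at least as large as those of its siblings.

\begin{restatable}{theorem}{thmcover}\label{thm:cover}
The optimal path covers of a rooted forest are exactly those that are minimal, vertex-disjoint and heavy.
\end{restatable}

Let $\sigma(m)$ be the largest value of $\sigma(\mathcal F)$ among rooted forests with $m$ vertices.

\begin{restatable}{theorem}{thmworst}\label{thm:worst}
For every $m\ge1$, we have $|\sigma(m)-m\log_4m|\le m$.
\end{restatable}

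Both theorems come from charging the cost of a cover to individual vertices. The charge is the \emph{light size} familiar from heavy path decompositions; see, e.g., \citet{Alstrup2013}. One telescoping sum then replaces the three exchange arguments in the original proof of Theorem~\ref{thm:cover}.

The original proof of Theorem~\ref{thm:worst} uses majorisation, Karamata's inequality and a convex maximisation for the upper bound, and the asymptotics of binary digit sums for the lower bound. We use $(a+b)^2\ge4ab$ for the first, and count the levels of a binary tree for the second. Equation~\eqref{eq:amgm} in the proof is the standard entropy estimate for unions that cost the size of the smaller set. The exact worst case of that process was determined by \citet{McIlroy1974}.

\section{Discussion}

The efficiency of adaptive thresholding follows from Equation~\eqref{eq:join} and from the fact that at most $|I|-1$ unions can involve two parts that both meet a cell $I$. The shape of the cluster forest never enters the analysis.

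Since we used only that $c$ is a non-decreasing sequence of positive integers, the Main Theorem holds for any bound of the same form once the values $c(v)$ are available. The Lemma also allows the unions to be chosen interactively, so it gives the bounds for all groups in any agglomerative clustering of the hypotheses.

Our claims concern proofs and asymptotic costs. We have not compared running times with the software of Chen et al., and we do not address the sharper linear term for $\sigma(m)$ that they suggest on numerical grounds.

\appendix
\section*{Appendix}

\thmchain*

\begin{proof}
Consider the state after step $i$. Each $v\in V_i$ with $c(v)\le\ell$ has either raised the counter or, by uniting two blocks, erased one number from the set of left endpoints of blocks. The number erased by $v$ lies in $\{2,\ldots,c(v)\}$, and it still shares a block with $c(v)$, because blocks only grow. No number is erased twice.

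Let $j\in[\ell]$. Among the $v\in V_i$ with $c(v)\le j$, at most $j-1$ erased a number and at most $d_i$ raised the counter. Hence $\delta(V_i,j)\le d_i$. Both counts are exact when $[j]$ is the first block: each of $2,\ldots,j$ was erased by a vertex with $c(v)$ in that block, and every vertex that raised the counter has $c(v)$ in that block. So $\max_{j\in[\ell]}\delta(V_i,j)=d_i$.
\end{proof}

\thmcover*

\begin{proof}
Define the light size $\lambda(v)=n_v-\max_u n_u\ge1$, where $u$ ranges over the children of $v$ and the maximum is $0$ for a leaf. Every path $(v_1,\ldots,v_k)$ satisfies
\[
n_{v_1}=\sum_{i<k}(n_{v_i}-n_{v_{i+1}})+n_{v_k}\ge\sum_{i\le k}\lambda(v_i),
\]
with equality exactly when it is heavy and ends in a leaf. Summing over a cover gives $\sigma(\mathcal F,\mathcal P)\ge\sum_v\lambda(v)$, with equality exactly when $\mathcal P$ is vertex-disjoint and heavy and all its paths end in leaves. Such a cover exists: link each non-leaf to one child with a largest subtree. These covers are therefore the optimal ones, and
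\begin{equation}\label{eq:sigma}
\sigma(\mathcal F)=\sum_v\lambda(v).
\end{equation}
They have one path per leaf, and no cover has fewer, since a path contains at most one leaf. So a vertex-disjoint cover is minimal if and only if all its paths end in leaves.
\end{proof}

\thmworst*

\begin{proof}
For the upper bound, let $\varphi(x)=x\log_4x$. If $0<a\le b$, then
\[
(a+b)^{a+b}=(a+b)^{2a}(a+b)^{b-a}\ge(4ab)^ab^{b-a}=4^aa^ab^b,
\]
that is,
\begin{equation}\label{eq:amgm}
a\le\varphi(a+b)-\varphi(a)-\varphi(b).
\end{equation}
Suppose the children of $v$ have subtree sizes $a_1\ge\cdots\ge a_k$. Apply Equation~\eqref{eq:amgm} with $a=a_i$ and $b=a_1+\cdots+a_{i-1}$, and sum over $i=2,\ldots,k$. Since $\varphi(a_1+\cdots+a_k)\le\varphi(n_v)$, we obtain
\[
\lambda(v)-1=a_2+\cdots+a_k\le\varphi(n_v)-\sum_{i=1}^k\varphi(a_i).
\]
For a leaf both sides are $0$. When we sum over all $v$, only the terms of the roots survive on the right, so Equation~\eqref{eq:sigma} gives
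\[
\sigma(\mathcal F)-m\le\sum_{\text{roots }r}n_r\log_4n_r\le m\log_4m.
\]

For the lower bound, take the binary tree $\mathcal F$ with $m$ vertices in which the $n_v-1$ proper descendants of each vertex $v$ are divided as evenly as possible between two subtrees, either of which may be empty. Neither has more than $n_v/2$ vertices, so $\lambda(v)\ge n_v/2$.

Put the root on level $1$. A vertex on level $t$ lies in $t$ rooted subtrees, so $\sum_vn_v$ is the sum of the levels of all vertices. The first $t$ levels hold fewer than $2^t$ vertices, so the $i$-th vertex in order of level has level greater than $\log_2i$. Therefore
\[
\sigma(m)\ge\frac12\sum_vn_v\ge\frac12\sum_{i=1}^m\log_2i=\log_4m!\ge m\log_4m-m,
\]
where the last step uses $m^m/m!\le e^m\le4^m$.
\end{proof}

\end{document}
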